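\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fhtw}{\mathrm{fhtw}}
\newcommand{\eps}{\epsilon}

\title{A Dichotomy for the Losses of Relational Boosted Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of squared residuals of a tree ensemble can be approximated from a relational database without computing the join. We determine which other losses have this property, among all losses that are monotone or that increase away from zero. The answer depends on a single growth function. If it is polynomially bounded, the total loss over an acyclic join has a $(1\pm\eps)$-approximation in time near-linear in the size of the tables and polynomial in all other parameters. If it is at most quadratic, as for the absolute, quantile, Huber and Tukey losses, then on a fixed schema the number of SumProd queries is near-linear in the size of the ensemble. If it is not polynomially bounded, then under a form of the Strong Exponential Time Hypothesis even a $2$-approximation has the same worst-case exponent as computing the join.
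\end{abstract}

\section{Introduction}

A relational database holds a training set as tables $T_1,\dots,T_\tau$, each with at most $n$ rows, over a total of $d$ features. The design matrix $J=T_1\bowtie\cdots\bowtie T_\tau$ can have $n^\tau$ rows, so one would like to learn from the tables directly. Suppose that $m$ regression trees with $L$ leaves each have been built, and let $w=mL$ be the total number of leaves. A row $x$ with label $x_y$ has residual
\[
r_x=x_y-\hat y_1(x)-\dots-\hat y_m(x).
\]
Cromp, Samadian and Pruhs~\cite{CSP} compute $\sum_{x\in J}r_x^2$ exactly with $O(w^2\tau)$ SumProd queries. They also approximate it within $1\pm\eps$ with $O(w\tau)$ queries, using a tensor sketch whose dimension is exponential in $\tau$.

Boosted trees are trained with many losses besides the square, including the absolute, Huber and logistic losses~\cite{Fri}. This paper asks for which functions $\phi$ the total loss
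\[
\Phi=\sum_{x\in J}\phi(r_x)
\]
can be approximated to relative error without paying for the join. The methods of~\cite{CSP} rely on the square being a quadratic form. Uniform sampling fails because one row in $n^\tau$ may carry all of the loss. Sampling inside each leaf fails as well, because the trees may cancel each other almost everywhere.

We attach a growth function $\Gamma_\phi(K)$ to each loss. Roughly, it measures how much the maximum of $\phi$ over an interval can increase when the interval is stretched $K$ times. A loss has \emph{degree at most $p$} if $\Gamma_\phi(K)=O(K^p)$. It is \emph{tame} if this holds for some $p$, and \emph{wild} otherwise. We show that the tame losses are exactly the tractable ones.

For a fixed number of tables, Algorithm 1 approximates any loss of degree at most $2j$ with $\tilde O(w^j)$ ordinary SumProd queries (Theorem~\ref{thm:queries}). Here $j$ is a positive integer, and $\tilde O$ hides a polynomial in $\log(nw)$, $1/\eps$ and the bit length of the numbers. Thus the linear dependence on $w$ in~\cite{CSP} extends to every loss of at most quadratic growth. Algorithm 2 has a larger exponent of $w$, but on acyclic joins it is polynomial in $\tau$ (Theorem~\ref{thm:coreset}). It also evaluates all candidate splits and leaf values at once.

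For every wild loss, a $2$-approximation needs time $n^{\rho^*-o(1)}$, where $n^{\rho^*}$ is the worst-case size of the join. This holds even if arbitrary polynomial factors in the size of the ensemble are free (Theorem~\ref{thm:seth}). For tame losses, the exponent of the running time must grow linearly with the degree (Theorem~\ref{thm:eth}). Both bounds assume the hypotheses in Section~\ref{sec:hyp}. Table~\ref{tab:losses} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Loss & Degree & Cost on a fixed schema\\
\midrule
number of nonzero residuals & $0$ & $\tilde O(w)$ queries\\
absolute, quantile & $1$ & $\tilde O(w)$ queries\\
squared, Huber, Tukey, Cauchy, log-cosh & $2$ & $\tilde O(w)$ queries\\
$|t|^p$, $p>0$ & $p$ & $\tilde O(w^{\lceil p/2\rceil})$ queries\\
\midrule
$\eps$-insensitive, hinge, logistic, exponential & wild & time $n^{\rho^*-o(1)}$\\
$|t|$ for $t<0$ and $t^2$ for $t\ge0$ & wild & time $n^{\rho^*-o(1)}$\\
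$\exp(\ln^{1.01}(1+|t|))$ & wild & time $n^{\rho^*-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for tame losses and conditional lower bounds for wild losses.}
\label{tab:losses}
\end{table}

Neither convexity nor continuity decides the outcome. For instance, the first line of the table lets us approximately count the rows on which two ensembles disagree, a problem that contains \#DNF. On the other hand, combining the absolute loss on one side with the squared loss on the other gives a hard convex loss.

The lower bounds concern arbitrary ensembles, and we do not claim that greedy training produces the hard ones. We also leave open whether $\tilde O(w)$ queries can suffice for some degree above two.

\subsection{Preliminary}

\subsubsection{Residuals and SumProd Queries}

Assume $n\ge2$ and $0<\eps<1$. We identify a row $x\in J$ with the tuple $(x_1,\dots,x_\tau)$ of its projections $x_i\in T_i$. A \emph{product function} has the form $\prod_i u_i(x_i)$ with rational values $u_i(x_i)$. A \emph{SumProd query} returns the sum of a product function over $J$. When \emph{grouped by $T_i$}, it returns for each $\rho\in T_i$ the sum over the rows with $x_i=\rho$. The other database terms are recalled in Appendix~\ref{app:db}.

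\begin{lemma}[\cite{FAQ}]\label{lem:faq}
Given a decomposition of the join of fractional hypertree width $\fhtw$, a SumProd query, grouped or not, takes $n^{\fhtw}\poly(\tau,d,\log n)$ arithmetic operations. For acyclic joins, $\fhtw=1$.
\end{lemma}

From now on the trees may have different sizes, and $w$ is their total number of leaves. Each condition on the path to a leaf can be checked within one table, so the indicator of a leaf is a product function. So is the label. Therefore
\begin{equation}\label{eq:res}
r_x=\sum_{\ell=0}^{w}c_\ell\prod_{i=1}^\tau u_{i,\ell}(x_i),
\end{equation}
where the term $\ell=0$ is the label and $-c_\ell$ is the value of leaf $\ell\ge1$. For labels $\pm1$ the margin $x_y\hat y(x)$ has the same form, and our results apply equally to losses of the margin.

For a positive integer $K$, let $\D_K$ be the set of multiples of $2^{-K}$ in $[-2^K,2^K]$. The input numbers lie in $\D_b$ and are written in fixed-point binary. Put $B=b+\lceil\log_2(w+1)\rceil$. The right side of \eqref{eq:res} lies in $\D_B$ for every tuple in $T_1\times\dots\times T_\tau$.

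\subsubsection{The Growth of a Loss}

A \emph{loss} is a function $\phi:\mathbb R\to[0,\infty)$ that is either monotone or \emph{V-shaped}, meaning nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. In both cases the sublevel sets of $\phi$ are intervals, and its maximum over a closed interval is attained at an endpoint.

\begin{definition}
$\Gamma_\phi(K)$ is the least $\Gamma\ge1$ such that
\[
\phi(t)\le\Gamma\max\{\phi(a),\phi(a')\}\qquad\text{for all }a,a',t\in\D_K\text{ with }|t-a|\le K|a'-a|.
\]
It is $\infty$ if there is no such $\Gamma$.
\end{definition}

The function $\Gamma_\phi$ is nondecreasing. Every triple $(a,a',t)$ in the definition satisfies
\begin{equation}\label{eq:3K}
|t|\le 3K\max\{|a|,|a'|\}.
\end{equation}
Hence a V-shaped loss has degree at most $p$ if $\phi(t)\le c\max\{1,|t/s|\}^p\phi(s)$ for a constant $c$, all $t$ and all $s\neq0$. This gives the upper half of Table~\ref{tab:losses}. A nonzero loss that vanishes on an interval has $\Gamma_\phi(K)=\infty$ for large $K$. The remaining wild examples are witnessed by the triples $\pm(2^K,2^{K-1},0)$, $(0,-2^K,2^K)$ and $(0,2^{K-1},2^K)$.

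Our algorithms evaluate $\phi$ only in a final summation. For running times we assume that $k$ significant bits of $\phi(t)$ can be computed in time polynomial in $k$ and the length of $t$, and we treat these values as exact. The lower bounds need no such assumption. Estimates may be output in floating point, so that a loss is never hard merely because its values are long.

\subsubsection{Exponential Time Hypotheses}\label{sec:hyp}

Say that a randomized algorithm solves $k$-SAT \emph{infinitely often} if, for infinitely many $v$, it decides every instance on $v$ variables with error probability at most $1/3$. We use the following almost-everywhere forms of the hypotheses of~\cite{IP,IPZ}.
\begin{description}
\item[ETH.] For some $\kappa>0$, no algorithm running in time $O(2^{\kappa v})$ solves $3$-SAT infinitely often.
\item[SETH.] For every $\xi>0$ there is a $k$ such that no algorithm running in time $O(2^{(1-\xi)v})$ solves $k$-SAT infinitely often.
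\end{description}
We need these forms only because an arbitrary loss may grow quickly on just a sparse set of scales. If $\log\Gamma_\phi(K)/\log K$ has a limit in $[0,\infty]$, as it does for every loss in Table~\ref{tab:losses}, the same proofs work with the usual randomized ETH and SETH.

\begin{lemma}[Sparsification \cite{IPZ}]\label{lem:sparse}
For all $k$ and $\xi>0$ there is an integer $\Delta$ such that a $k$-CNF on $v$ variables can be rewritten, in time $2^{\xi v}\poly(v)$, as a disjunction of at most $2^{\xi v}$ $k$-CNFs on the same variables, each with at most $\Delta v$ clauses.
\end{lemma}

\subsection{Related Works}

Boosting over joins is studied in~\cite{CSP} and implemented in SQL in~\cite{JoinBoost}. Rows satisfying one additive inequality, which corresponds to trees of depth one, can be counted approximately~\cite{AIMPS}.

The closest algorithm to ours is due to Bhattacharyya, Cormode, Fu and Meel~\cite{BCFM}. Improving on~\cite{FFYZ}, they approximate the total variation distance between mixtures of product distributions, and between structured probabilistic circuits, in polynomial time. In our terms this is the loss $|t|$. Algorithm 2 uses their scheme of alternately extending and sparsifying a set of partial assignments; see also~\cite{CYHD} for coresets of joins. We replace their Lewis-weight sampling by a step that serves all tame losses. It combines the peeling argument of~\cite{VX}, barycentric spanners~\cite{AK} and random halving. Coresets for losses of polynomial growth on explicitly given data appear in~\cite{MMWY}.

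Algorithm 1 descends from subsampling with heavy hitters~\cite{IW}. Quadratic growth is the known threshold for monotone functions of a data stream~\cite{BO}, but there the coordinates are sampled individually, whereas we can only sample rows of each table. Sampling each part at its own rate is used for counting hyperedges in~\cite{DLM}. Tensor-structured sketches are known for $\ell_1$ estimation~\cite{LWY} and, with two or three modes, for $\ell_0$ sampling~\cite{SW}. Our rule for not counting a row twice is modeled on~\cite{KLM}.

The polynomial in Lemma~\ref{lem:poly} is known~\cite{KLS,BCWZ}. Chebyshev polynomials amplify gaps in the lower bounds of~\cite{APRS}, and equality tests between groups of clauses are used in~\cite{KLaM}. Conditional lower bounds for learning problems with particular losses appear in~\cite{BIS}. We know of no earlier classification of losses for tree ensembles or for joins.

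Section~\ref{sec:alg} gives the two algorithms for tame losses. Section~\ref{sec:lower} gives the lower bounds and the resulting dichotomy.

\section{Approximation Algorithms}\label{sec:alg}

\subsection{Isolating Rows with SumProd Queries (Algorithm 1)}

The algorithm takes a parameter $C\ge1$ and a function $f$ on $J$, given as a sum of $W$ product functions. For a V-shaped loss of degree at most two, $f$ will be the residual itself. The plan is to delete rows from the tables at random until one row of $J$ dominates the sum of $f^2$, and to find that row with a one-dimensional tensor sketch. Set
\[
\eta=\frac{\eps}{100\tau},\qquad \beta=\frac{\eta^2}{2^\tau C},\qquad I=\Big\lceil\log_2\frac{2\tau n}{\beta\eta}\Big\rceil,\qquad Q=\{1,2^{-1},\dots,2^{-I}\}^\tau .
\]
For $q\in Q$ let $\pi_q=\prod_iq_i$. Order $Q$ so that $\pi_q$ is nonincreasing, and write $\prec$ for this order.

A \emph{trial} at rates $q$ proceeds as follows. Independently for each $i$ and $\rho\in T_i$, let $\sigma_i(\rho)$ be $+1$ or $-1$ with probability $q_i/2$ each, and $0$ otherwise. A row $x\in J$ \emph{survives} if $\sigma_i(x_i)\ne0$ for all $i$. With $\tau W$ grouped SumProd queries, compute
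\[
G_i(\rho)=\sum_{x\in J:\,x_i=\rho}f(x)\prod_{k=1}^\tau\sigma_k(x_k)\qquad\text{for all $i$ and }\rho\in T_i .
\]
Let $\hat x_i$ maximize $|G_i|$. The trial \emph{reports} $(\hat x_1,\dots,\hat x_\tau)$ if this tuple is a surviving row of $J$.

Let $h_q(x)$ be the probability that the trial reports $x$, given that $x$ survives. We cannot compute $h_q(x)$, but we can toss a coin with this success probability by running a trial in which $x$ is forced to survive.

A \emph{round} runs one trial for each $q\in Q$. If the trial at $q$ reports $x$, the round tosses a fresh coin with success probability $h_{q'}(x)$ for each $q'\prec q$. If all of these coins fail, it outputs $x$ with weight $1/\pi_q$. The expected weight given to $x$ at rates $q$ is thus
\begin{equation}\label{eq:first}
h_q(x)\prod_{q'\prec q}(1-h_{q'}(x)).
\end{equation}
To estimate $\sum_x g(x)$ for a function $g$, Algorithm 1 averages the weighted sum of $g$ over $\lceil32M/\eps^2\rceil$ independent rounds, where $M=|Q|(2/\beta)^\tau$.

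Say that $f$ \emph{controls} a function $\psi:J\to[0,\infty)$ if, whenever $\psi(x)>0$, we have $f(x)\ne0$ and
\begin{equation}\label{eq:control}
\min\Big\{1,\frac{f(x')^2}{f(x)^2}\Big\}\le C\,\frac{\psi(x')}{\psi(x)}\qquad\text{for all }x'\in J.
\end{equation}
Write $\Psi=\sum_x\psi(x)$. Rows of $J$ that share a table row do not survive independently. The next lemma shows that most of the mass of $\psi$ can be isolated nevertheless.

\begin{lemma}\label{lem:isolate}
Suppose that $f$ controls $\psi$ and $\Psi>0$, and let $\mu=\psi/\Psi$. There is a set of \emph{good} rows, of $\mu$-measure at least $1-2\eta$, such that each good row $x$ has rates $q(x)\in Q$ with
\[
\pi_{q(x)}\ge(\beta/2)^\tau\mu(x)\qquad\text{and}\qquad h_{q(x)}(x)\ge1-4\tau\eta .
\]
\end{lemma}

\begin{proof}
For $x$ in the support of $\mu$, let $\nu_i(x)$ be the conditional probability under $\mu$ of $x_i$ given $x_1,\dots,x_{i-1}$. Then $\mu(x)=\prod_i\nu_i(x)$. For $A\subseteq[\tau]$, let $\mu_A(x)$ be the measure of the rows that agree with $x$ on all tables in $A$. Define
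\[
Z(x)=\sum_{A\subseteq[\tau]}\frac{\mu_A(x)}{\prod_{i\in A}\nu_i(x)} .
\]
The $\mu$-expectation of the term for $A$ is $\sum_x\mu_A(x)\prod_{i\notin A}\nu_i(x)$. This is at most $1$, because its summands are the probabilities of distinct outcomes of one experiment: draw the coordinates in $A$ from their joint marginal, then draw each other coordinate in increasing order from its conditional distribution given all earlier ones, stopping if a prefix has measure zero. Hence $\E_\mu Z\le2^\tau$.

Call $x$ good if $\mu(x)>0$, $Z(x)\le2^\tau/\eta$, and $\nu_i(x)\ge\eta/(\tau n)$ for all $i$. The condition on $Z$ excludes measure at most $\eta$. Since $T_i$ has at most $n$ rows, the condition on $\nu_i$ excludes measure at most $\eta/\tau$. For good $x$, let $q_i$ be the power of two in $(\beta\nu_i(x)/2,\ \beta\nu_i(x)]$. Then $q=q(x)$ lies in $Q$ and satisfies the bound on $\pi_q$.

Condition on the survival of $x$ in a trial at rates $q$. A row $x'\neq x$ that agrees with $x$ exactly on $A$ survives with probability
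\[
\prod_{i\notin A}q_i\le\beta\prod_{i\notin A}\nu_i(x)=\frac{\beta\mu(x)}{\prod_{i\in A}\nu_i(x)} .
\]
So the other survivors have expected measure at most $\beta\mu(x)Z(x)\le\eta\mu(x)/C$. Let $R$ be the sum of $f(x')^2/f(x)^2$ over these survivors. By \eqref{eq:control} and the subadditivity of $\min\{1,\cdot\}$,
\[
\E\min\{1,R\}\le\eta .
\]

Now also fix which values $\sigma_i(\rho)$ are nonzero. The vector $G_i$ is the sum of a single entry $\pm f(x)$ at position $x_i$ and a vector $e_i$ contributed by the other survivors. The sign products of distinct surviving rows are orthonormal, so $\E\|e_i\|_2^2=Rf(x)^2$. If $\|e_i\|_2<|f(x)|/2$ for every $i$, the trial reports $x$. By Markov's inequality this fails with probability at most $\min\{1,4\tau R\}\le4\tau\min\{1,R\}$. Averaging gives $1-h_q(x)\le4\tau\eta$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Suppose that $f$ controls $\psi$ and $0\le g\le\psi$. With probability at least $3/4$, Algorithm 1 estimates $\sum_xg(x)$ with error at most $\eps\Psi$. It uses $W\cdot(2^\tau C\eps^{-1}\log n)^{O(\tau)}$ SumProd queries.
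\end{lemma}

\begin{proof}
A round uses at most $|Q|^2$ trials, which gives the number of queries. If $\Psi=0$, the estimate is exact. Otherwise let $S=\sum_xg(x)$, and let $Y$ be the weighted sum of $g$ in one round. Let $Y'$ be the part of $Y$ coming from good rows $x$ output at rates $q\preceq q(x)$.

The terms \eqref{eq:first} sum to at most $1$ over all $q$. For good $x$, their sum over $q\preceq q(x)$ is $1-\prod_{q\preceq q(x)}(1-h_q(x))\ge1-4\tau\eta$. Therefore
\[
S-0.06\,\eps\Psi\le S-(4\tau+2)\eta\Psi\le\E Y'\le\E Y\le S .
\]
Each of the at most $|Q|$ terms of $Y'$ is at most $\psi(x)/\pi_{q(x)}\le(2/\beta)^\tau\Psi$. Hence $0\le Y'\le M\Psi$ and $\operatorname{Var}Y'\le M\Psi^2$.

By Chebyshev's inequality, the average of $Y'$ over the rounds is within $\eps\Psi/2$ of $\E Y'$, except with probability $1/8$. By Markov's inequality, the average of $Y-Y'\ge0$ is at most $\eps\Psi/2$, except with probability $0.12$. When both hold, the estimate is within $\eps\Psi$ of $S$.
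\end{proof}

\begin{theorem}\label{thm:queries}
Let $j\geq1$ be an integer and let $\phi$ have degree at most $2j$. On any join, $\Phi$ can be approximated within $1\pm\eps$, with probability at least $3/4$, using
\[
(w+1)^j\,(2^\tau B\eps^{-1}\log n)^{O(\tau)}
\]
SumProd queries. The hidden constant depends only on $\phi$ and $j$.
\end{theorem}

\begin{proof}
Fix $c$ with $\Gamma_\phi(K)\le cK^{2j}$ for all $K$. Suppose first that $\phi$ is V-shaped. For $s,t\in\D_B$ with $s\ne0$, apply the definition of $\Gamma_\phi$ to $(0,s,t)$ with $K=\max\{B,\lceil|t/s|\rceil\}$. This gives
\[
\phi(t)\le C\max\{1,|t/s|^{2j}\}\,\phi(s),\qquad C=c(2B)^{2j}.
\]
Hence $f(x)=r_x^j$ controls $\psi(x)=\phi(r_x)\mathbf 1[r_x\ne0]$. By \eqref{eq:res}, $f$ is a sum of $(w+1)^j$ product functions. Apply Lemma~\ref{lem:estimate} to $g(x)=\phi(r_x)-\phi(0)$, and add $\phi(0)|J|$ using one more query. The error is at most $\eps\Psi\le\eps\Phi$.

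If $\phi$ is monotone, one of the triples $\pm(-2^{B+1},-2^B,2^B)$ shows that $\phi(t)\le C\phi(s)$ for all $s,t\in\D_B$, where $C=c(B+3)^{2j}$. Then $f=1$ controls $\psi(x)=\phi(r_x)$, and we take $g=\psi$.
\end{proof}

\begin{corollary}\label{cor:time}
For fixed $\tau$, a loss of degree at most $2j$ can be approximated within $1\pm\eps$ in time $n^{\fhtw}w^j\poly(d,B,\eps^{-1},\log n)$.
\end{corollary}

\begin{proof}
Tabulate the factors in \eqref{eq:res} by traversing each tree once for each table row. Then evaluate the queries of Theorem~\ref{thm:queries} by Lemma~\ref{lem:faq}. The numbers in these queries have $O(jB+\tau\log n)$ bits.
\end{proof}

\subsection{Polynomial Dependence on the Number of Tables (Algorithm 2)}

Let the join be acyclic. Put $D=w+2$ and $K=\max\{B,2D\}$, and let $\Gamma\ge1$ be a parameter. A \emph{partial row} on $A\subseteq[\tau]$ is a tuple $x\in\prod_{i\in A}T_i$. Its \emph{signature} $u(x)\in\mathbb Q^D$ consists of the products $\prod_{i\in A}u_{i,\ell}(x_i)$ for $0\le\ell\le w$, followed by a constant coordinate $1$.

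A \emph{test} on $A$ is a function $\phi(f(x))$ of partial rows on $A$, where $\phi$ is a loss with $\Gamma_\phi(K)\le\Gamma$, and $f$ is linear in the signature and takes values in $\D_K$. Two weighted sets of partial rows are \emph{$\eta$-close} if their weighted sums agree within a factor $e^{\pm\eta}$ for every test.

Closeness is preserved by disjoint unions. Under Cartesian products, where weights multiply, the errors add. This is because fixing the coordinates in $A'$ turns a test on a disjoint union $A\cup A'$ into a test on $A$. Algorithm 2 builds $J$ by unions and products, and keeps each intermediate set small with the following step.

Let $\theta,\delta\in(0,1/2)$, and choose an even integer $s=\poly(D,\Gamma,\theta^{-1},\log\delta^{-1})$ with
\begin{equation}\label{eq:s}
s\ge\Gamma^2D\theta^{-2}\big(2D\ln(sD+1)+\ln(2/\delta)\big).
\end{equation}

\begin{lemma}\label{lem:thin}
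Let $X$ be a set of $2sD$ partial rows on $A$, each of weight $1$. In polynomial time we can delete a quarter of the rows and double the weights of another quarter so that, with probability at least $1-\delta$, the sum of every test changes by a factor in $[1-\theta,1+\theta]$.
\end{lemma}

\begin{proof}
A \emph{spanner} of a set of rows is a subset of at most $D$ rows whose signatures generate every signature in the set with coefficients in $[-2,2]$. To find one, start with any basis of the span, and exchange a basis vector whenever some signature has a coefficient of absolute value above $2$ on it~\cite{AK}. Each exchange more than doubles the volume of the basis. The squared volume is a positive rational of polynomial bit length, so there are polynomially many exchanges.

Successively remove spanners $S_1,\dots,S_s$ from $X$, each a spanner of the rows that remain. Let $R$ consist of $sD$ of the rows left over. Split $R$ into pairs. In each pair, independently delete a random member and double the other.

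Fix a test $g=\phi\circ f$, a row $x\in R$ and an index $k\le s$. Write $u(x)=\sum_{z\in S_k}\lambda_zu(z)$ with $|\lambda_z|\le2$. The constant coordinate gives $\sum_z\lambda_z=1$. If $a$ and $a'$ are the minimum and maximum of $f$ on $S_k$, then
\[
|f(x)-a|=\Big|\sum_{z\in S_k}\lambda_z(f(z)-a)\Big|\le2D(a'-a).
\]
Hence $g(x)\le\Gamma\sum_{z\in S_k}g(z)$. Averaging over the disjoint sets $S_k$ gives
\begin{equation}\label{eq:flat}
\max_{x\in R}g(x)\le\frac\Gamma s\sum_{x\in X}g(x).
\end{equation}

Let $\chi(x)=\pm1$ be the change in the weight of $x\in R$. A sublevel set of a test is cut out of $R$ by two homogeneous halfspaces in $\mathbb R^D$. By the Sauer--Shelah lemma, there are at most $(sD+1)^{2D}$ such subsets of $R$ over all tests. For each of them, Hoeffding's inequality shows that the sum of $\chi$ exceeds $\theta s/\Gamma$ in absolute value with probability at most $2\exp(-\theta^2s/(\Gamma^2D))$. By \eqref{eq:s}, with probability at least $1-\delta$ this happens for none of them. Since $\chi$ sums to zero on $R$, the same bound holds for their complements. Then, for every test,
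\[
\Big|\sum_{x\in R}\chi(x)g(x)\Big|\le\int_0^{\max_Rg}\Big|\sum_{x\in R:\,g(x)>\lambda}\chi(x)\Big|\,d\lambda\le\frac{\theta s}\Gamma\max_Rg\le\theta\sum_{x\in X}g(x),
\]
where the last step is \eqref{eq:flat}.
\end{proof}

All weights will be powers of two between $1$ and $n^\tau$, so they take at most $\Lambda=\lfloor\tau\log_2n\rfloor+1$ values. The procedure \textsc{Reduce} repeats the following pass while its set has more than $4sD\Lambda$ rows. It divides the rows of each weight into batches of size $2sD$, leaving fewer than $2sD$ over, and applies Lemma~\ref{lem:thin} to every batch.

Root a join tree. For a table $T_i$ and a value $z$ of the features that it shares with its parent, let $P(i,z)$ be the set of rows with value $z$ in the join of the subtree of $T_i$. Then
\begin{equation}\label{eq:dp}
P(i,z)=\bigsqcup_{\rho\in T_i\text{ with value }z}\ \{\rho\}\times\prod_{k\text{ child of }i}P(k,z_k(\rho)),
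\end{equation}
where $z_k(\rho)$ is the value of $\rho$ on the features shared with $T_k$. At the root, $z$ is empty and the set is $J$. Algorithm 2 evaluates \eqref{eq:dp} from the leaves upward. It calls \textsc{Reduce} after multiplying in each child, and once after forming each union.

\begin{theorem}\label{thm:coreset}
On an acyclic join, Algorithm 2 runs in time $n\cdot\poly(\tau,d,w,b,\Gamma,\eps^{-1},\log n)$ and returns a weighted set of $\poly(\tau,w,\Gamma,\eps^{-1},\log n)$ rows of $J$. With probability at least $3/4$, its weighted loss is $(1\pm\eps)\Phi$ simultaneously for all leaf values in $\D_b$ and all losses with $\Gamma_\phi(K)\le\Gamma$.
\end{theorem}

\begin{proof}
Take $\theta=\eps/(48\tau\Lambda)$ and $\delta=1/(8\tau n^{\tau+1})$. \textsc{Reduce} preserves total weight. So every set has the total weight of the exact set that it replaces, which is at most $n^\tau$.

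There are at most $2\tau n$ calls to \textsc{Reduce}. Each application of Lemma~\ref{lem:thin} deletes a row, so each call makes at most $n^\tau$ applications. With probability at least $3/4$ all of them succeed, and we assume so.

In a pass, at least half of the rows lie in batches, so at most $7/8$ of the rows remain. A call therefore makes at most $6\Lambda$ passes. The batches of a pass are disjoint, so a pass changes every test sum by a factor in $[1-\theta,1+\theta]\subseteq[e^{-2\theta},e^{2\theta}]$. Thus the output of a call is $\eta$-close to its input, where $\eta=12\Lambda\theta$.

By induction on \eqref{eq:dp}, the set computed for a subtree with $\tau'$ tables is $(2\tau'-1)\eta$-close to $P(i,z)$. At the root the error is at most $2\tau\eta=\eps/2$. By \eqref{eq:res}, every loss and choice of leaf values in the statement defines a test, which proves the accuracy.

Each output of \textsc{Reduce} has at most $4sD\Lambda$ rows. The inputs of all calls therefore have $O(\tau n(sD\Lambda)^2)$ rows in total, which gives the running time.
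\end{proof}

\begin{corollary}\label{cor:splits}
Let $\phi$ have degree at most $p$, let the join be acyclic, and fix a node of a new tree. In time $n\,(\tau dwb\,\eps^{-1}\log n)^{O(1+p)}$ we can compute a weighted set of rows for each side of every candidate split at this node. With probability at least $3/4$, all of these sets give the loss of their side within $1\pm\eps$, for every new leaf value in $\D_b$.
\end{corollary}

\begin{proof}
Represent the new leaf value by an extra one-leaf tree, and take $\Gamma=O((w+b)^p)$. Delete the table rows that violate a condition above the node. For each feature, root the join tree at a table containing it, and sort that table by the feature. Form the union at the root along a balanced binary tree, calling \textsc{Reduce} at every node. Each side of a split is then a disjoint union of $O(\log n)$ stored sets. To absorb the additional calls, divide $\theta$ by $O(\log n)$ and $\delta$ by $O(d)$.
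\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{From a Gap in the Predictions to a Gap in the Loss}

A \emph{$2$-approximation algorithm} outputs a number in $[\Phi/2,2\Phi]$ with probability at least $3/4$. The reductions below make $2^{O(v)}$ calls to such an algorithm $\mathcal A$. We replace each call by the median of $O(v)$ runs and assume that all answers are correct.

Call an ensemble with prediction $F$ \emph{$K$-gapped} on a nonempty join $J$ if every row satisfies either $F(x)\ge1$ or $|F(x)|\le1/(25K)$. Rows of the first kind are \emph{marked}.

\begin{lemma}\label{lem:gap}
Let $F$ be $K$-gapped on $J$, with all input numbers in $\D_b$, and suppose that $\Gamma_\phi(K)>64|J|$. Then we can decide whether $J$ has a marked row using:
\begin{itemize}
\item $O(K)$ calls to $\mathcal A$ on one-row joins with $O(K)$-bit numbers, and $O(K^3)$ comparisons of the answers;
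\item one call to $\mathcal A$ on $J$, with a constant label and rescaled leaf values in $\D_{b+O(K)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E=\{0\}\cup\{\pm2^k:-K\le k\le K+1\}$. We first show that some $a,a',t\in E$ satisfy
\begin{equation}\label{eq:witness}
|t-a|\le12K|a'-a|\qquad\text{and}\qquad\phi(t)>64|J|\max\{\phi(a),\phi(a')\}.
\end{equation}
By assumption, some triple in $\D_K$ with $|t-a|\le K|a'-a|$ satisfies the second inequality. If $\phi$ is nondecreasing, replace it by $(-2^{K+1},-2^K,2^K)$. If $\phi$ is nonincreasing, use the negative of this triple.

If $\phi$ is V-shaped, let $s$ be whichever of $a,a'$ is larger in absolute value. We have $t\ne0$ because $0$ minimizes $\phi$, and so $s\ne0$ by \eqref{eq:3K}. Round $s$ toward zero and $t$ away from zero to elements $s^-$ and $t^+$ of $E$. Then $(0,s^-,t^+)$ satisfies \eqref{eq:witness}.

Use one-row joins to obtain $2$-approximations $\tilde\phi$ of $\phi$ on $E$. Search for a triple with $|t-a|\le12K|a'-a|$ and
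\[
\tilde\phi(t)>16|J|\max\{\tilde\phi(a),\tilde\phi(a')\}.
\]
One exists by \eqref{eq:witness}, and any such triple has $\phi(t)>\max\{\phi(a),\phi(a')\}$. Set the label to $z=(a+a')/2$ and multiply all leaf values by $z-t$. Then
\[
r_x=z+(t-z)F(x).
\]

Since $|t-z|\le12.5K|a'-a|$, the residual of an unmarked row lies between $a$ and $a'$. If no row is marked, $\mathcal A$ therefore returns at most $4|J|\max\{\tilde\phi(a),\tilde\phi(a')\}<\tilde\phi(t)/4$.

If $x$ is marked, then $t$ lies between $z$ and $r_x$. As $\phi(z)<\phi(t)$, it follows that $\phi(r_x)\ge\phi(t)$. Then $\mathcal A$ returns at least $\phi(t)/2\ge\tilde\phi(t)/4$.
\end{proof}

\subsection{Wild Losses}

A wild loss may grow only slightly faster than every polynomial. To apply Lemma~\ref{lem:gap} we therefore need a gap $K$ that is a fixed power of $|J|$, from an ensemble whose size is an arbitrarily small power of $|J|$. Cancellation between trees provides it, through the following polynomial.

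\begin{lemma}[cf.~\cite{KLS,BCWZ}]\label{lem:poly}
For every $\alpha\in(0,1)$ there is a $\beta>0$ such that, for all large $M$, we can compute in time $\poly(M)$ a rational polynomial $P$ of degree at most $\alpha M$ with $P(0)=1$ and $|P(u)|\le2^{-\beta M}$ for $u=1,\dots,M$.
\end{lemma}

\begin{proof}
We may assume that $\alpha$ is rational. For a small rational $\gamma\in(0,\alpha/2)$, let $g=\lceil\gamma M\rceil$ and $h=\lfloor\alpha M/2\rfloor$. With $C_h$ the Chebyshev polynomial of degree $h$, put
\[
P(u)=\frac{C_h(1+(g-u)/M)}{C_h(1+g/M)}\prod_{k=1}^g\Big(1-\frac uk\Big).
\]
Then $P(0)=1$, and $P$ vanishes at $1,\dots,g$. For an integer $u$ with $g<u\le M$, the numerator has absolute value at most $1$ and the product has absolute value $\binom{u-1}{g}\le\binom Mg$. The denominator is at least $\frac12(1+\sqrt\gamma)^h$. Writing $H_2$ for the binary entropy,
\[
\log_2|P(u)|\le M\Big(H_2(\gamma)-\frac\alpha2\log_2(1+\sqrt\gamma)+o(1)\Big).
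\]
Since $H_2(\gamma)=o(\sqrt\gamma)$ as $\gamma\to0$, the constant is negative for small $\gamma$.
\end{proof}

\begin{theorem}\label{thm:seth}
Assume SETH. Let $\phi$ be wild, and let $H$ be a hypergraph with fractional edge cover number $\rho^*>1$. For no constants $\zeta>0$ and $C$ does $\phi$ have a $2$-approximation algorithm on joins of shape $H$ with running time $O(n^{\rho^*-\zeta}(dwb)^C)$.
\end{theorem}

\begin{proof}
Suppose that there is one. We may assume $\zeta\le\rho^*-1$ and $C\ge3$. Put $\xi=\zeta/(4\rho^*)$ and $\sigma=\xi/C$. Fix $k$, and apply Lemma~\ref{lem:sparse} to a $k$-CNF on $v$ variables. After repeating clauses, each resulting formula has exactly $M=\Delta v$ clauses. Consider one of them.

\emph{The tables.} By linear programming duality, the vertices of $H$ have weights $\lambda_a\ge0$ that sum to $\rho^*$, and sum to at most $1$ on each edge. Distribute the variables among the vertices as $0/1$ features, giving at most $\lceil\lambda_av/\rho^*\rceil$ to vertex $a$. Also give each vertex a constant feature, one of which is the label. Let each table list all assignments to its variables. Then $n=O(2^{v/\rho^*})$, $d=O(v)$, and $J$ lists all $2^v$ assignments.

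\emph{The ensemble.} Choose $\alpha>0$ so that $\sum_{i\le\alpha M}\binom Mi\le2^{\sigma v}$, and take $\beta$ and $P$ from Lemma~\ref{lem:poly}. Let $U(x)$ be the number of clauses that $x$ violates. Let $a_i$ be the $i$-th forward difference of $P$ at $0$, so that $|a_i|\le2^i$. Newton's formula gives
\[
P(U(x))=\sum_{i\le\alpha M}a_i\binom{U(x)}i=\sum_{|S|\le\alpha M}a_{|S|}\,\mathbf 1[x\text{ violates every clause in }S],
\]
where $S$ ranges over sets of clauses. Each indicator is zero or a conjunction of literals, so each term is a regression tree with at most $v+1$ leaves.

Let $F$ be obtained by doubling the coefficients and rounding them to $\D_{2M}$. Then $|F-2P(U)|\le2^{-M}$. So $F\ge1$ on satisfying assignments, and $|F|\le2^{1-\beta M}+2^{-M}$ on all others. Fix a positive rational $\theta\le\min\{\sigma,\beta/2\}$, and let $K=\lfloor2^{\theta v}\rfloor$. For large $v$, the ensemble $F$ is $K$-gapped and its marked rows are the satisfying assignments.

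\emph{The contradiction.} If $\Gamma_\phi(\lfloor2^{\theta v}\rfloor)\le64\cdot2^v$ held for all large $v$, monotonicity would give $\Gamma_\phi(K')=O(K'^{\,1/\theta})$, and $\phi$ would be tame. So Lemma~\ref{lem:gap} decides satisfiability for infinitely many $v$. For other $v$, we answer arbitrarily if its search fails.

We have $w,b\le2^{\sigma v}\poly(v)$ and $n^{\rho^*-\zeta}=O(2^{(1-4\xi)v})$. Building the instance and making the main call thus take time $2^{(1-2\xi)v}\poly(v)$. The search takes time $K^{C+3}\poly(v)\le2^{2\xi v}\poly(v)$, which is no larger since $\xi<1/4$. Over all $2^{\xi v}$ formulas the time is $2^{(1-\xi)v}\poly(v)$. As $\xi$ does not depend on $k$, this contradicts SETH.
\end{proof}

\subsection{The Exponent for Tame Losses}

A second construction gives up the exact exponent of $n$, but reaches gap $K$ with only about $K^2$ trees of constant depth.

\begin{theorem}\label{thm:eth}
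Assume ETH. There is an absolute constant $c$ with the following property. If $\phi$ has a $2$-approximation algorithm on acyclic joins with running time $O(N^e)$, where $N$ is the input size and $e\ge1$, then $\phi$ has degree at most $ce$.
\end{theorem}

\begin{proof}
Let $\kappa\le1$ be as in ETH. Apply Lemma~\ref{lem:sparse} with $k=3$ and $\xi=\kappa/2$, so that $\Delta$ is an absolute constant. Put
\[
\tau=\lceil4(3\Delta+4)e/\kappa\rceil,\qquad K=\lfloor2^{v/\tau}\rfloor .
\]

Divide the clauses of a sparse formula evenly into $\tau$ groups, and give each group private copies of the variables that it mentions. Let $T_i$ list the assignments to these copies that satisfy group $i$. If a table is empty, the formula is unsatisfiable. Otherwise $J$ is a nonempty Cartesian product with $n\le8^{\Delta v/\tau+1}$ and $|J|\le8^{\Delta v}$. The formula is satisfiable exactly when some row is \emph{consistent}, meaning that all copies of each variable agree.

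Consistency is a system of homogeneous linear equations over $\mathbb F_2$. Add up a uniformly random subset of the equations to get a linear form $\ell$, and let $\chi(x)=(-1)^{\ell(x)}$. Then $\chi(x)=1$ if $x$ is consistent, and otherwise $\chi(x)$ is a uniform sign. Moreover $\chi(x)=\prod_i\chi_i(x_i)$ for signs $\chi_i(x_i)$. Once $\chi_i$ is stored as a feature of $T_i$, the function $\chi$ is a regression tree of depth $\tau$.

Let $F$ be the average of $m$ independent such trees, where $m=\Theta(K^2v)$ is a sufficiently large power of two. By Hoeffding's inequality and a union bound over $J$, with probability at least $1-4^{-v}$ the ensemble $F$ is $K$-gapped and its marked rows are the consistent ones.

Apply the procedure of Lemma~\ref{lem:gap}. Its main instance has size at most $nmK\poly(v)\le2^{(3\Delta+3)v/\tau}\poly(v)$, and its search takes time $K^{e+3}\poly(v)$. By the choice of $\tau$, each sparse formula takes time $2^{\kappa v/4}\poly(v)$, so the total time is $O(2^{\kappa v})$.

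This solves $3$-SAT for every large $v$ with $\Gamma_\phi(K)>64\cdot8^{\Delta v}$. By ETH, $\Gamma_\phi(\lfloor2^{v/\tau}\rfloor)\le64\cdot8^{\Delta v}$ for all large $v$. By monotonicity, $\phi$ has degree at most $3\Delta\tau=O(e)$.
\end{proof}

\begin{corollary}
Assume ETH, and let $\phi$ be a loss that can be evaluated in polynomial time. On acyclic joins the following are equivalent:
\begin{enumerate}
\item $\phi$ is tame;
\item $\Phi$ has a randomized $(1\pm\eps)$-approximation in time $n\cdot\poly(\tau,d,w,b,\eps^{-1},\log n)$;
\item $\Phi$ has a randomized $2$-approximation in polynomial time.
\end{enumerate}
If they hold and $p=\limsup_K\log\Gamma_\phi(K)/\log K$, then the optimal exponent of the running time in (3) is $\Theta(1+p)$, where exponents below $1$ are counted as $1$.
\end{corollary}

\begin{proof}
If (1) holds, Theorem~\ref{thm:coreset} with $\Gamma=O((w+b)^{p+1})$ gives (2), with exponent $O(1+p)$. Clearly (2) implies (3). Theorem~\ref{thm:eth} shows that (3) implies (1), and that the exponent is at least $p/c$.
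\end{proof}

\appendix
\section{Database Background}\label{app:db}

\begin{definition}[Join and shape]
The join $T_1\bowtie\dots\bowtie T_\tau$ consists of the assignments to all features whose restriction to the features of each $T_i$ is a row of $T_i$. Its hypergraph has a vertex for each feature and an edge for each table. The join has \emph{shape} $H$ if its hypergraph arises from $H$ by replacing each vertex with one or more features that lie in the same edges. A fixed schema means a fixed shape, so $d$ may grow.
\end{definition}

The SumProd queries of~\cite{CSP} have one factor per feature rather than one per table. Adding a row identifier to each table converts our queries to that form without changing the width defined below.

\begin{definition}[Join tree]
A \emph{join tree} is a tree on the tables in which the tables containing any given feature form a connected subtree. A join is \emph{acyclic} if it has a join tree. In particular, Cartesian products are acyclic.
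\end{definition}

\begin{definition}[Fractional covers]
A \emph{fractional cover} of a vertex set assigns nonnegative weights to the edges so that each vertex in the set lies in edges of total weight at least $1$. The least total weight of a fractional cover of all vertices is $\rho^*$. The width $\fhtw$ is the minimum, over tree decompositions of the hypergraph, of the largest weight needed to cover a bag.
\end{definition}

\begin{theorem}[\cite{AGM,NPRR}]
A join has at most $n^{\rho^*}$ rows. For a fixed shape, this is tight up to a constant factor, and the rows can be listed in time $n^{\rho^*}\poly(d,b,\log n)$.
\end{theorem}

Any loss that can be evaluated efficiently can therefore be summed in time $n^{\rho^*}\poly(d,w,b,\log n)$, so the exponent in Theorem~\ref{thm:seth} is optimal.

\end{document}
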